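# Optimal Error Exponents for Estimation With a Roaming Token

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single token that collects local statistics from $n$ agents over unreliable links is known to match, asymptotically, the mean square error of a fusion center. We ask how unlikely a large error can be made. For Gaussian measurements and any i.i.d. directed network, we find the best exponential rate $I^*$ over all routing rules and estimators. It is a minimum over cuts in which each cut is worth only as much as its best connected agent. An explicit rule attains it, and can beat every Markov chain token by a factor of order $n^2$. We then find the exact price of not knowing the link statistics. If idle agents monitor their links, one algorithm attains the rate $I^*-W((e^{I^*}-1)/e)$ for every link law, where $W$ is Lambert's function, and no larger function of $I^*$ can be guaranteed for all $n$. If they do not, the best guarantee is $I^*/(n-1)$. We also obtain the critical link reliability for tracking an unstable parameter with a token.

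## I. Introduction

This paper concerns a network of agents that repeatedly measure a common parameter and must combine their data without a fusion center. In *consensus+innovations* algorithms, all agents talk to their neighbors at every step, and the estimates are asymptotically efficient [2]. In randomized incremental methods, a single iterate travels along a Markov chain [3].

Balthazar, Xavier and Sinopoli [1] showed that one traveling message is enough for efficiency. Their agents accumulate data while they wait, and a token collects the accumulated statistics. If the network is connected on average, the mean square error (MSE) is asymptotically that of the central estimator, for every Markov routing rule that uses all available links. The asymptotic MSE therefore says nothing about which route is best, or about how much link failures cost.

The exponential decay rate of the probability of a large error, called the inaccuracy rate [4], does see these differences. For consensus, the exact rate of mixing under independent link failures is a minimum cut [5]. Inaccuracy rates of *consensus+innovations* on random networks are bounded in [6], [7], and are known exactly in special cases such as pendant nodes and regular networks [7]. Large deviations of a learning scheme driven by a fixed Markov chain appear in [8]. These works analyze prescribed recursions. Routes are optimized in [9], for average and peak age of information on a fixed graph. For unstable systems, link failures produce a critical probability beyond which the MSE diverges [10], and this is governed by cuts when all nodes can transmit [11].

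We ask for the best inaccuracy rate that *any* single-token algorithm can have. To our knowledge this question has not been considered. A token can wait at only one agent at a time. It must decide where to wait, get there over failing links, and possibly learn the link statistics on the way.

*Contributions:* We give the optimal rate for a known link law, with an explicit rule that attains it for all error levels at once (Theorem 1). For an arbitrary family of possible laws, we characterize the rates that one algorithm can attain simultaneously (Theorem 2). This leads to a closed form for the worst-case price of not knowing the law (Theorem 3). Finally, we find the threshold for tracking an unstable parameter (Theorem 4). The converses allow unlimited memory and routing that depends on the measurements.

Several ingredients have precedents. Our ranking of agents is a greedy peeling, as in [13], and forwarding by rank is familiar from opportunistic routing [14]. Trade-offs between exponents under different unknown laws are known in fixed-budget best arm identification [12]. Weighted geometric means of laws are a standard tool for error exponents; see for example [15]. The potential in the appendix is in the spirit of Blackwell approachability and exponential weights [16], [17].

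Section II gives the model and Section III the estimator. Section IV proves the main results, and Section V compares them with Markov routing. Section VI treats a moving parameter.

*Notation:* $\|\cdot\|$ is the 2-norm, $\rho(\cdot)$ the spectral radius, and $D(\cdot\|\cdot)$ the Kullback–Leibler divergence, with numbers in $[0,1]$ standing for Bernoulli laws. Logarithms are natural and $0^0=1$. Sets of agents are always nonempty.

## II. Model and assumptions

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. At times $t=1,2,\dots$ agent $i$ observes
$$y_i(t)=H_i\theta+w_i(t),\qquad \theta\in\mathbb R^d. \tag{1}$$

**Assumption 1.** The noises $w_i(t)\sim\mathcal N(0,C_i)$, with $C_i\succ0$, are independent. With $B_i=H_i^\top C_i^{-1}H_i$, the matrix $\Sigma_c=\sum_iB_i$ is invertible.

We write $\sigma(S)=\lambda_{\min}\big(\sum_{i\in S}B_i\big)$. This is nondecreasing in $S$.

**Assumption 2.** The adjacency matrices $A(0),A(1),\dots$ are i.i.d. with law $P$, independently of the measurements.

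Links are directed, and links in the same slot may be dependent.

*Token algorithms:* At time $t$ the token is held by an agent $p(t)$, who outputs an estimate $s(t)$. Then $A(t)$ is drawn, and the holder either keeps the token or sends it to some $j$ with $A(t)_{p(t),j}=1$. There is no other communication. Agents know their labels, the time and the measurement model. Memory is unlimited, and decisions may be randomized and may depend on the data. We consider three ways of sensing links.

- *Holder sensing:* agent $i$ sees row $i$ of $A(t)$ only when it holds the token.
- *Listening:* agent $i$ sees row $i$ of $A(t)$ at all times.
- *Global sensing:* every agent sees all of $A(t)$.

The algorithms of [1], in which the token moves with a transition matrix $Q(A(t))$, are included in the last model.

*Inaccuracy rate:* For $\epsilon>0$, the rate of an algorithm is
$$I(P,\epsilon)=\liminf_{t\to\infty}-\frac1t\log\ \max_{p(0)}\ \sup_\theta\ \mathbb P\big[\|s(t)-\theta\|>\epsilon\big]. \tag{2}$$
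The central estimator has rate $\epsilon^2\sigma(\mathcal V)/2$.

*Value of a cut:* For $v\in S$, let $q_P(v,S)$ be the probability that $v$ has no link leaving $S$ in a given slot. Define
$$\kappa_P(S)=\max_{v\in S}\ \log\frac1{q_P(v,S)}\in[0,\infty]. \tag{3}$$
For independent links, the usual cut value would have a sum over $v$ in place of this maximum. Note that $\kappa_P(\mathcal V)=0$. The network is connected on average, as assumed in [1], exactly when $\kappa_P(S)>0$ for all $S\ne\mathcal V$.

For a set function $g\ge0$, put
$$\Lambda_\epsilon[g]=\min_{S\subseteq\mathcal V}\Big\{g(S)+\frac{\epsilon^2}2\sigma(S)\Big\},\qquad \underline g(S)=\min_{U\subseteq S}g(U). \tag{4}$$
Since $\sigma$ is nondecreasing, $\Lambda_\epsilon[\underline g]=\Lambda_\epsilon[g]$.

## III. Token estimator

Let $\tau_i(t)$ be the last time up to $t$ at which agent $i$ held the token, or $0$ if there is none. The token carries
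$$J(t)=\sum_i\tau_i(t)B_i,\qquad x(t)=\sum_iH_i^\top C_i^{-1}\sum_{k=1}^{\tau_i(t)}y_i(k). \tag{5}$$
The estimate is $s(t)=J(t)^{-1}x(t)$, or $0$ if $J(t)$ is singular. This is the construction of [1] with sums in place of averages, so that a stale contribution receives less weight. Each holder simply adds the terms it has accumulated since its previous turn.

Routing is organized in phases. With $t_a=a(a+1)/2$, phase $a\ge1$ consists of the $a$ slots from time $t_{a-1}$ to time $t_a$. It visits the set
$$R_a=\{p(t_{a-1}),\dots,p(t_a)\}.$$
A *schedule* assigns to each phase a routing rule that uses only the starting position and the links sensed during that phase. A schedule *attains* $g$ under $P$ if, for every $S$,
$$\liminf_{a\to\infty}-\frac1a\log\max_v\mathbb P[R_a\subseteq S\mid p(t_{a-1})=v]\ge g(S).$$

*Implementation for a known law:* The following schedule always tries to leave the set visited so far in the current phase. It adds only that set to the contents of the token.

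**Algorithm 1** (one phase, stopped when its slots run out)

1. Set $R=\{\text{current holder}\}$.
2. If $R=\mathcal V$, keep the token until the phase ends.
3. Set $U_1=R$. For $l=1,\dots,|R|$, choose $v_l\in U_l$ minimizing $q_P(v_l,U_l)$, and set $U_{l+1}=U_l\setminus\{v_l\}$.
4. In each slot the holder $v_l$ sends the token along any available link leaving $U_l$. If there is none, it keeps the token.
5. When the token reaches an agent outside $R$, add that agent to $R$ and go to step 2.

## IV. Main results

We first treat a known law and then an unknown one. In both cases the following lemma reduces the design problem to routing.

**Lemma 1** (From escape rates to error rates). *If a schedule attains $g\ge0$ under $P$, then the estimator (5) has $I(P,\epsilon)\ge\Lambda_\epsilon[g]$ for all $\epsilon$. If also $g(S)>0$ for all $S\neq\mathcal V$, then it is asymptotically optimal in the sense of [1]:*
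$$t\,\mathbb E\big[(s(t)-\theta)(s(t)-\theta)^\top\big]\to\Sigma_c^{-1}.$$

*Proof.* Let $t_K\le t<t_{K+1}$. If $i\in R_a$ with $a\le K$, then $\tau_i(t)\ge t_{a-1}=\sum_{a'\le a}(a'-1)$. Hence $\tau_i(t)\ge\sum_{a\le K}(a-1)1_{\{i\in R_a\}}$, and
$$\lambda_{\min}(J(t))\ge X:=\sum_{a\le K}(a-1)\sigma(R_a).$$

The path is independent of the noise. Given the path, the error has law $\mathcal N(0,J(t)^{-1})$ whenever $J(t)$ is invertible. For $0<\gamma<1$, the Chernoff bound for a $\chi^2_d$ variable bounds the conditional error probability by
$$\gamma^{-d/2}e^{-(1-\gamma)\epsilon^2X/2}.$$
This also holds for singular $J(t)$, since then $X=0$.

Given the earlier phases, the expectation of $e^{-(a-1)\epsilon^2\sigma(R_a)/2}$ is at most
$$\sum_Se^{-(a-1)\epsilon^2\sigma(S)/2}\max_v\mathbb P[R_a\subseteq S\mid p(t_{a-1})=v]\le e^{-a\Lambda_\epsilon[g]+o(a)}.$$
Multiplying over phases gives $\mathbb E[e^{-\epsilon^2X/2}]\le e^{-t\Lambda_\epsilon[g]+o(t)}$. By Jensen's inequality, $I(P,\epsilon)\ge(1-\gamma)\Lambda_\epsilon[g]$. Now let $\gamma\to0$.

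For the second claim, $R_K=\mathcal V$ outside an event of probability $O(e^{-c\sqrt t})$, for some $c>0$. When $R_K=\mathcal V$ we have $t_{K-1}\Sigma_c\preceq J(t)\preceq t\Sigma_c$, and $t_{K-1}/t\to1$. On the exceptional event the conditional MSE is bounded. Indeed, it equals $\|\theta\|^2$ if $J(t)$ is singular, and otherwise $J(t)$ dominates one of the finitely many invertible sums $\sum_{i\in S}B_i$. ∎

**Lemma 2** (Escape rate of Algorithm 1). *Algorithm 1 makes at most $N=n(n-1)/2$ transmissions per phase. For $S\ne\mathcal V$, $a>N$ and any starting position,*
$$\mathbb P[R_a\subseteq S]\le(a+1)^Ne^{-(a-N)\underline\kappa_P(S)}. \tag{6}$$
*In particular, it attains $\underline\kappa_P$.*

*Proof.* While $R$ is fixed, each transmission either lowers the index $l$ or leaves $R$. So there are at most $|R|$ of them, and summing over $|R|=1,\dots,n-1$ gives $N$.

As long as $R\subseteq S$, the conditional probability of no transmission in a slot is
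$$q_P(v_l,U_l)=e^{-\kappa_P(U_l)}\le e^{-\underline\kappa_P(S)}.$$
A union bound over the at most $(a+1)^N$ possible sets of transmission times gives (6). ∎

We prove the converse for several laws at once. For $v\in S$, define the *view* of a matrix $A$ to be row $v$ under holder sensing, the rows in $S$ under listening, and all of $A$ under global sensing. Let $P(\omega)$ be the probability of the view $\omega$. Let $\Omega(v,S)$ be the set of views in which $v$ has no link leaving $S$. For laws $P_1,\dots,P_m$, not necessarily distinct, and a probability vector $\mu$, define
$$\kappa_\mu(S)=\max_{v\in S}\Big\{-\log\sum_{\omega\in\Omega(v,S)}\prod_{j=1}^mP_j(\omega)^{\mu_j}\Big\}. \tag{7}$$
For a single law this equals $\kappa_P(S)$ in all three sensing models. We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under $P_j$.

**Lemma 3** (Confinement). *Consider any algorithm started in $S$, and any distribution of the measurements that is independent of the links and does not depend on $j$. Let $E_t$ be the event that the holder has no link leaving $S$ in any of the slots $0,\dots,t-1$. Then*
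$$\prod_j\mathbb P_j[E_t]^{\mu_j}\ge e^{-t\kappa_\mu(S)}. \tag{8}$$
*In model (1), it follows that for all $\epsilon_1,\dots,\epsilon_m>0$,*
$$\sum_j\mu_j\Big(I(P_j,\epsilon_j)-\frac{\epsilon_j^2}2\sigma(S)\Big)\le\kappa_\mu(S). \tag{9}$$

*Proof.* Let $\xi$ consist of all measurements and internal randomness. On $E_t$ the token stays in $S$, so $p(k)$ is determined by $\xi$ and the earlier views $\omega_0,\dots,\omega_{k-1}$. Therefore
$$\mathbb P_j[E_t]=\mathbb E_\xi\sum_{\omega_0\in\Omega(p(0),S)}\cdots\sum_{\omega_{t-1}\in\Omega(p(t-1),S)}\ \prod_kP_j(\omega_k).$$
By Hölder's inequality, the left side of (8) is at least the same expression with $P_j(\omega_k)$ replaced by $\prod_jP_j(\omega_k)^{\mu_j}$. Evaluate the sums from the innermost outward. Each contributes a factor of at least $e^{-\kappa_\mu(S)}$, which proves (8).

For (9), let $u$ be a unit eigenvector of $\sum_{i\in S}B_i$ with eigenvalue $\sigma(S)$. Take $\theta=\zeta u$ with $\zeta\sim\mathcal N(0,1)$. Let $\mathcal G$ be generated by the links, the internal randomness, and the measurements of $S$ up to time $t$. Both $E_t$ and $s(t)1_{E_t}$ are $\mathcal G$-measurable.

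Given $\mathcal G$, the variable $\zeta$ is Gaussian with variance $1/(1+t\sigma(S))$. Among intervals of length $2\epsilon_j$, the one centered at its mean has the largest probability. Hence
$$\begin{aligned}\mathbb P_j[\|s(t)-\theta\|>\epsilon_j]&\ge\mathbb P_j[E_t]\ \mathbb P\Big[|\mathcal N(0,1)|>\epsilon_j\sqrt{1+t\sigma(S)}\Big]\\&=\mathbb P_j[E_t]\,e^{-t\epsilon_j^2\sigma(S)/2-o(t)}.\end{aligned}$$
The supremum in (2) is at least this average over $\theta$. Raise to the power $\mu_j$, multiply over $j$, and apply (8). Superadditivity of the lower limit gives (9). ∎

**Theorem 1** (Optimal rate for a known law). *Let Assumptions 1 and 2 hold. In each sensing model, the largest inaccuracy rate of any token algorithm is*
$$I^*(P,\epsilon)=\min_{S\subseteq\mathcal V}\Big\{\max_{v\in S}\log\frac1{q_P(v,S)}+\frac{\epsilon^2}2\lambda_{\min}\Big(\sum_{i\in S}B_i\Big)\Big\}.$$
*Algorithm 1 attains it for all $\epsilon$ simultaneously, using holder sensing and $O(n^2\sqrt t)$ transmissions by time $t$. It is also asymptotically optimal if $P$ is connected on average.*

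*Proof.* The upper bound is (9) with $m=1$. The rest follows from Lemmas 1 and 2, since $\Lambda_\epsilon[\underline\kappa_P]=\Lambda_\epsilon[\kappa_P]$ and $O(\sqrt t)$ phases begin by time $t$. ∎

Thus a token can match the central rate exactly when $\epsilon^2(\sigma(\mathcal V)-\sigma(S))\le2\kappa_P(S)$ for every $S$.

The maximum over $p(0)$ in (2) plays little role here. The same upper bound holds from a fixed start for any algorithm that reaches every agent with positive probability. To see this, confine the token from a time $t_0$ at which it is in $S$ with positive probability, and add all measurements up to $t_0$ to $\mathcal G$. The conditional precision of $\zeta$ changes only by a constant.

Now suppose we know only that $P$ belongs to some family $\mathcal P$. Call set functions $g_P$, $P\in\mathcal P$, with values in $[0,\infty]$, *feasible* if
$$\sum_j\mu_jg_{P_j}(S)\le\kappa_\mu(S)$$
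for all $S$, all finite lists of laws from $\mathcal P$, and all $\mu$. Terms with $\mu_j=0$ are omitted.

**Lemma 4** (One schedule for many laws). *If $(g_P)_{P\in\mathcal P}$ is feasible, then a single schedule attains $\underline g_P$ under every $P\in\mathcal P$.*

The proof is in the appendix.

**Theorem 2** (All attainable rates). *Let Assumptions 1 and 2 hold. Fix a sensing model, any family $\mathcal P$, and targets $\phi:\mathcal P\times(0,\infty)\to[0,\infty)$. One algorithm satisfies $I(P,\epsilon)\ge\phi(P,\epsilon)$ for all $P\in\mathcal P$ and $\epsilon>0$ if and only if*
$$\sum_j\mu_j\Big(\phi(P_j,\epsilon_j)-\frac{\epsilon_j^2}2\sigma(S)\Big)\le\kappa_\mu(S) \tag{10}$$
*for every $S$, every finite list $(P_j,\epsilon_j)$, and every $\mu$.*

*Proof.* Necessity is (9). For sufficiency, put
$$g_P(S)=\sup_{\epsilon>0}\{\phi(P,\epsilon)-\epsilon^2\sigma(S)/2\}\ge0.$$
Taking suprema in (10) shows that these functions are feasible. By construction $\Lambda_\epsilon[g_P]\ge\phi(P,\epsilon)$. Apply Lemmas 4 and 1. ∎

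We now evaluate what can be guaranteed when nothing is known about $P$, not even which links exist. Let $W$ be the inverse of $w\mapsto we^w$ on $[0,\infty)$, and define
$$\Gamma(k)=k-W\Big(\frac{e^k-1}e\Big),\qquad\Gamma(\infty)=\infty. \tag{11}$$

**Lemma 5** (Variational form of $\Gamma$). *For $k\in[0,\infty]$ and $r\in[0,1]$,*
$$D(r\|e^{-k})+\log\frac1r\ge\Gamma(k). \tag{12}$$
*For $0<k<\infty$, equality holds at some $r\in(e^{-k},1)$, and $0<\Gamma'(k)<1$.*

*Proof.* The cases $k\in\{0,\infty\}$ and $r\in\{0,1\}$ are immediate. Otherwise, let $c=e^k-1$ and $y=\log\frac{cr}{1-r}$. The left side of (12) equals
$$k-(1-r)y=k-\frac{cy}{c+e^y}.$$
The last fraction is maximized where $(y-1)e^{y-1}=c/e$, and there it equals $y-1=W(c/e)$. At this point $y>0$, which means $r>e^{-k}$.

Finally, put $z=c/e$. The identity $W'(z)=1/(z+e^{W(z)})$ gives
$$\Gamma'(k)=1-\frac{z+1/e}{z+e^{W(z)}}\in(0,1).\qquad∎$$

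The two terms in (12) describe the cheapest way for the network to trap a token that is learning. The best exit behaves as if it failed with probability $r$, at cost $D(r\|e^{-k})$. It then looks like many mediocre exits, and whichever one the token chooses is blocked at cost $\log(1/r)$.

**Theorem 3** (The price of an unknown law). *Let Assumptions 1 and 2 hold.*

*(a) With listening, one algorithm satisfies $I(P,\epsilon)\ge\Gamma(I^*(P,\epsilon))$ for all $P$ and $\epsilon$.*

*(b) With holder sensing, one algorithm satisfies $I(P,\epsilon)\ge I^*(P,\epsilon)/(n-1)$ for all $P$ and $\epsilon$.*

*Both algorithms are asymptotically optimal whenever $P$ is connected on average.*

*(c) Both guarantees are sharp. Fix $0<k<\infty$ and $\epsilon\ge\sqrt{2k}$. For each $n$ there is a measurement model such that, for every algorithm, even with global sensing, some law $P$ with independent links has*
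$$I^*(P,\epsilon)=k,\qquad I(P,\epsilon)\le\Gamma(k)+O(1/n).$$
*The implied constant depends only on $k$. Under holder sensing the same holds with the bound $k/(n-1)$.*

*Proof.* (a) We show that $g_P=\Gamma\circ\kappa_P$ is feasible for the family of all laws. Fix $S$, laws $P_j$, and weights $\mu_j>0$. Under listening the space of views does not depend on $v$. Let $Z=\sum_\omega\prod_jP_j(\omega)^{\mu_j}$, summed over all views. If $Z=0$, then $\kappa_\mu(S)=\infty$ and there is nothing to prove.

Otherwise $G=Z^{-1}\prod_jP_j^{\mu_j}$ is a law on views, and $\sum_j\mu_jD(G\|P_j)=-\log Z$. With $r_v=G(\Omega(v,S))$, definition (7) becomes
$$\kappa_\mu(S)=\sum_j\mu_j\Big(D(G\|P_j)+\max_{v\in S}\log\frac1{r_v}\Big).$$
For each $j$, take $v$ attaining $\kappa_{P_j}(S)$. By the data processing inequality, $D(G\|P_j)\ge D(r_v\|e^{-\kappa_{P_j}(S)})$. By (12), the $j$-th bracket is therefore at least $\Gamma(\kappa_{P_j}(S))$. This proves feasibility.

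Lemmas 4 and 1 give $I(P,\epsilon)\ge\Lambda_\epsilon[\Gamma\circ\kappa_P]$. Since $\Gamma$ is increasing and 1-Lipschitz, this is at least $\Gamma(\Lambda_\epsilon[\kappa_P])=\Gamma(I^*)$.

(b) Put $h_P(S)=|S|^{-1}\sum_{v\in S}\log(1/q_P(v,S))$. Hölder's inequality gives
$$\kappa_\mu(S)\ge\max_{v\in S}\sum_j\mu_j\log\frac1{q_{P_j}(v,S)}\ge\sum_j\mu_jh_{P_j}(S),$$
so $(h_P)$ is feasible. Also $h_P\ge\kappa_P/(n-1)$, with both sides zero at $\mathcal V$. Apply Lemmas 4 and 1.

If $P$ is connected on average, then $\Gamma\circ\kappa_P$ and $h_P$ are positive on all proper subsets. So Lemma 1 also gives asymptotic optimality in (a) and (b).

(c) Let $m=n-1$, $S_0=\{1,\dots,m\}$ and $q=e^{-k}$. Take $d=1$, $H_n=C_n=1$, and $H_i=0$ for $i\in S_0$. All links are always present, except those entering agent $n$, which fail independently. Under $P_j$, for $j\in S_0$, the link $j\to n$ fails with probability $q$. The other links into $n$ fail with probability $r\ge q$.

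Then $\kappa_{P_j}(S_0)=k$, and $\kappa_{P_j}=\infty$ on all other proper subsets. Since $\sigma(S_0)=0$, we have $I^*=\min\{k,\epsilon^2/2\}=k$. For uniform $\mu$, (9) gives
$$\min_jI(P_j,\epsilon)\le\kappa_\mu(S_0).$$

Under holder sensing take $r=1$. Then $\kappa_\mu(S_0)=k/m$.

Under global sensing take $r$ attaining equality in (12). By independence of the links,
$$e^{-\kappa_\mu(S_0)}=u_0(u_0+u_1)^{m-1},$$
where
$$u_0=r\Big(\frac qr\Big)^{1/m},\qquad u_1=(1-r)\Big(\frac{1-q}{1-r}\Big)^{1/m}.$$
We have $u_0=r+O(1/m)$ and $u_0+u_1=1-D(r\|q)/m+O(1/m^2)$. Hence
$$\kappa_\mu(S_0)=\log\frac1r+D(r\|q)+O(1/m)=\Gamma(k)+O(1/m).\qquad∎$$

As $k\to0$ we have $\Gamma(k)\sim(1-1/e)k$. On weak links, listening therefore recovers about 63% of the informed rate, whatever the size of the network. As $k\to\infty$ we have $\Gamma(k)=1+\log k+o(1)$, so in the worst case very reliable links can be exploited fully only if their locations are known in advance.

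## V. Examples

*Equal failure probabilities:* Suppose each link of a strongly connected backbone fails independently with probability $q\in(0,1)$. Then $\kappa_P(S)$ is $\log(1/q)$ times the largest number of links that one agent of $S$ has to the outside.

Suppose also that every agent is needed, meaning $\sigma(S)=0$ for all $S\ne\mathcal V$. This is the case in measurement model B of [1]. The set $\mathcal V\setminus\{i\}$ has value exactly $\log(1/q)$, and no proper subset has less. Theorem 1 gives
$$I^*=\min\{\log(1/q),\ \epsilon^2\sigma(\mathcal V)/2\}.$$
Here the complete graph is no better than a path. In contrast, the mixing rate of consensus grows in proportion to the edge connectivity [5].

*Comparison with Markov routing:* No choice of the function $Q(\cdot)$ in [1] comes close to this rate on a long path.

**Lemma 6** (Markov tokens on a path). *Let the backbone be a bidirectional path with $n\ge3$ agents, all of them needed. If the token moves with transition matrix $Q(A(t))$, then for every $Q(\cdot)$, every estimator and every $\epsilon$,*
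$$I(P,\epsilon)\le-\log\Big(1-\frac2{(n-1)^2}\Big).$$

*Proof.* The position is a Markov chain with tridiagonal matrix $\overline Q=\mathbb E[Q(A(0))]$. Let $\overline Q_S$ be its principal submatrix on $S$. For each $t$, from some start the token stays in $S$ for $t$ slots with probability at least $\rho(\overline Q_S)^t$. The Gaussian argument of Lemma 3, applied to this event, gives $I\le-\log\rho(\overline Q_S)$ for every $S\ne\mathcal V$.

If $\overline Q$ is reducible, a proper closed set gives $I=0$. Otherwise $\overline Q$ is reversible with respect to some distribution $\pi$. One of the functions $f(i)=i-1$ and $f(i)=n-i$ satisfies $\sum_i\pi_if(i)^2\ge(n-1)^2/4$. Its Dirichlet form satisfies
$$\frac12\sum_{i,j}\pi_i\overline Q_{ij}(f(i)-f(j))^2\le\frac12.$$
With $S$ the support of $f$, the Rayleigh quotient gives $\rho(\overline Q_S)\ge1-2/(n-1)^2$. ∎

For such a path with $n=50$, $q=1/2$ and $\epsilon^2\sigma(\mathcal V)\ge2\log2$, the results give the following rates.

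| Routing | Knowledge of $P$ | Inaccuracy rate |
|---|---|---|
| Any Markov rule $Q(\cdot)$ | full | at most $0.00084$ |
| Theorem 3(b), holder sensing | none | at least $0.014$ |
| Theorem 3(a), listening | none | at least $0.414$ |
| Algorithm 1 | full | $\log2\approx0.693$ (optimal) |

## VI. Other assumptions on the parameter

When the parameter moves, the same cut values decide whether the MSE stays bounded. Replace $\theta$ in (1) by $\theta(t)$, where
$$\theta(t+1)=F\theta(t)+\nu(t).$$
Here $\theta(0)$ is a nondegenerate Gaussian vector and the $\nu(t)$ are i.i.d. centered Gaussian vectors. They are independent of each other, of the measurement noise and of the links. We no longer require $\Sigma_c$ to be invertible.

Let
$$\mathcal U_S=\{x:H_iF^kx=0\text{ for all }i\in S,\ k\ge0\}$$
be the unobservable subspace of $S$. Let $\varrho(S)$ be the spectral radius of $F$ on $\mathcal U_S$, with $\varrho(S)=0$ if $\mathcal U_S=\{0\}$. It is nonincreasing in $S$.

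**Theorem 4** (Critical reliability for tracking). *Fix a sensing model and laws $P_1,\dots,P_m$, and put $\kappa_*(S)=\inf_\mu\kappa_\mu(S)$.*

*(a) If $2\log\varrho(S)<\kappa_*(S)$ for all $S$, then one algorithm has $\sup_t\mathbb E_j\|s(t)-\theta(t)\|^2<\infty$ for every $j$ and every start.*

*(b) If $2\log\varrho(S)>\kappa_*(S)$ for some $S$, then every algorithm started in $S$ has unbounded MSE under some $P_j$.*

For a known law, the condition in (a) reads $\varrho(S)^2\min_{v\in S}q_P(v,S)<1$ for all $S$.

*Proof.* (a) Choose $\delta>0$ such that $g(S)=\max\{0,2\log\varrho(S)+3\delta\}$ is at most $\kappa_*(S)$ for all $S$. Taking $g_{P_j}=g$ for all $j$ gives a feasible family with $\underline g=g$.

Use the rule that gives (A3) in the appendix, now with phases of one fixed length $a$. If $a$ is large, then for every $S$ with $\varrho(S)\ge1$, each phase stays in $S$ with conditional probability at most $(\varrho(S)^2e^\delta)^{-a}$.

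Let $R(t,b)$ be the set visited during $[t-b,t]$. This window contains at least $b/a-2$ whole phases. For an eigenvalue $\alpha$ of $F$ with $|\alpha|\ge1$, a union bound over $S$ gives
$$\mathbb P_j\big[\varrho(R(t,b))\ge|\alpha|\big]\le L|\alpha|^{-2b}e^{-\delta b},\qquad0\le b\le t. \tag{13}$$
Here and below, $L$ denotes constants independent of $t$ and $b$.

We now construct the estimate. Let $O_i$ be the complex span of the rows of $H_iF^k$, $k\ge0$. For $\ell\in O_i$, the row $\ell F^{d-1}$ is a combination of rows of $H_iF^k$ with $k<d$. So for $\tau\ge d$, agent $i$ can estimate $\ell\theta(\tau)$ from its last $d$ measurements with MSE at most $L\|\ell\|^2$. For $\tau<d$ the estimate $0$ does the same. The token carries these measurements from each agent's latest visit, with their time stamps.

Let $\mathcal E_\alpha$ be the left generalized eigenspace of $\alpha$. If $\varrho(R)<|\alpha|$, then $\mathcal E_\alpha$ annihilates $\mathcal U_R$, and so $\mathcal E_\alpha\subseteq\sum_{i\in R}O_i$. The spectral projection onto $\mathcal E_\alpha$ is a polynomial in $F$, so it preserves each $O_i$. Hence
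$$\mathcal E_\alpha=\sum_{i\in R}(O_i\cap\mathcal E_\alpha).$$

It suffices to estimate $\ell\theta(t)$ with bounded MSE for $\ell$ in a fixed basis of each $\mathcal E_\alpha$. If $|\alpha|<1$, the estimate $0$ works. Otherwise, let $b^*$ be the least $b\le t$ with $\varrho(R(t,b))<|\alpha|$. Write $\ell=\sum_{i\in R(t,b^*)}\ell_i$ with $\ell_i\in O_i\cap\mathcal E_\alpha$, using one fixed decomposition for each set. Add the agents' estimates of $\ell_iF^{t-\tau_i(t)}\theta(\tau_i(t))$. If no such $b$ exists, set $b^*=t+1$ and use the estimate $0$.

The agents used have $t-\tau_i(t)\le b^*$, and $\|\ell'F^k\|\le L(1+k)^d|\alpha|^k\|\ell'\|$ for all $\ell'\in\mathcal E_\alpha$. So the MSE given the path, including the intervening process noise, is at most $L(1+b^*)^{2d+1}|\alpha|^{2b^*}$. By (13), its expectation is bounded uniformly in $t$.

(b) Choose $\mu$ with $\kappa_\mu(S)<2\log\varrho(S)$. Condition on all noises, links and internal randomness, and on the projection of $\theta(0)$ onto $\mathcal U_S^\perp$. These determine the measurements of $S$, and hence $E_t$ and $s(t)1_{E_t}$.

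The remaining covariance of $\theta(0)$ is a fixed matrix that is positive definite on $\mathcal U_S$. The conditional covariance of $\theta(t)$ therefore has trace at least $c\,\varrho(S)^{2t}$ for some $c>0$. By (8),
$$\max_j\mathbb E_j\|s(t)-\theta(t)\|^2\ge c\,\varrho(S)^{2t}e^{-t\kappa_\mu(S)}\to\infty.\qquad∎$$

## VII. Future work

Algorithm 1 is simple and comes with the finite-time bound (6). The schedules for unknown laws are recursive, and we have not controlled their constants. It would be useful to attain $\Gamma$ with overhead polynomial in $n$. With several tokens, one may expect cut values between the maximum in (3) and the corresponding sum, but the tokens would have to coordinate over the same failing links. Links correlated in time, and the case of equality in Theorem 4, also remain open.

## Appendix

This appendix proves Lemma 4. Steps 1–3 treat finitely many laws $P_1,\dots,P_m$ with finite-valued feasible functions. Put $g_j=\underline g_{P_j}$. These functions are still feasible, are nonincreasing in $S$, and vanish at $\mathcal V$.

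*Step 1: choosing where to wait.* Fix $S\ne\mathcal V$ and an integer $M\ge1$. In a *watch* at $v\in S$, the token stays at $v$ for $M$ slots, except that it leaves $S$ as soon as a link allows. A failed watch produces a *record* $\omega\in\Omega(v,S)^M$. We write $P_j(\omega)$ for the product of the probabilities of its $M$ views.

We claim that the agent for each watch can be chosen from the earlier records so that, for some constant $L_1$ and all $j$ and $k$,
$$\sum_{\omega^1,\dots,\omega^k}\ \prod_{l=1}^kP_j(\omega^l)\le L_12^ke^{-kMg_j(S)}. \tag{A1}$$
The sum is over the possible records of $k$ successive failed watches.

For $\eta>0$, define a continuous function on the probability simplex by
$$\Psi_\eta(\mu)=\min_{v\in S}\sum_{\omega\in\Omega(v,S)^M}\Big(\sum_j\mu_j\big(e^{Mg_j(S)}P_j(\omega)\big)^\eta\Big)^{1/\eta}.$$
As $\eta\downarrow0$, power means decrease to geometric means, also when some entries are zero. Therefore
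$$\Psi_\eta(\mu)\downarrow\exp\Big(M\sum_j\mu_jg_j(S)-M\kappa_\mu(S)\Big)\le1.$$
The open sets $\{\Psi_\eta<2\}$ are nested and cover the simplex. By compactness, we can fix $\eta$ with $\Psi_\eta<2$ everywhere.

After records $\omega^1,\dots,\omega^k$, put
$$X_j=\prod_{l\le k}e^{Mg_j(S)}P_j(\omega^l),\qquad\Phi=\Big(\sum_jX_j^\eta\Big)^{1/\eta},\qquad\mu_j=(X_j/\Phi)^\eta.$$
For the next watch choose an agent attaining $\Psi_\eta(\mu)$, or any agent if $\Phi=0$. The sum of the new values of $\Phi$ over all next records is $\Phi\,\Psi_\eta(\mu)\le2\Phi$, or zero if $\Phi=0$. Initially $\Phi=m^{1/\eta}$, and always $X_j\le\Phi$. This proves (A1) with $L_1=m^{1/\eta}$.

*Step 2: reaching the chosen agent and collecting the records.* Fix $\delta>0$. By induction on $|S|$, we construct a procedure $\mathrm{Escape}(S)$ for each $S\ne\mathcal V$. It starts anywhere in $S$, uses only links sensed after it starts, and stops when the token first leaves $S$. Its duration $T$ will satisfy, for some constant $L\ge1$,
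$$\mathbb E_j[e^{\beta T}]\le L\quad\text{whenever }\beta:=g_j(S)-\delta>0. \tag{A2}$$

Suppose this is done for all smaller sets, with a common constant $L_0\ge1$. A *tour* of $S$ starts with $R=\{\text{holder}\}$. While $R\ne S$, it calls $\mathrm{Escape}(R)$ and adds the agent reached to $R$. If $|S|=1$, a tour is empty, which starts the induction with $L_0=1$.

Choose $M$ so that
$$2L_0^{2n}e^{-\delta M}\le\tfrac12.$$
The procedure $\mathrm{Escape}(S)$ repeats the following round, and stops as soon as the token is outside $S$.

1. Choose $v$ as in Step 1, and tour $S$ until the token is at $v$.
2. Perform a watch at $v$.
3. Make a full tour of $S$, collecting what the agents sensed during the watch.

In each sensing model, the record of a failed watch is known by the end of its round.

A round contains at most $2n$ calls $\mathrm{Escape}(R)$, each with $R\subsetneq S$ and so with $g_j(R)\ge g_j(S)$. Calls and watches begin at stopping times, after which the links are fresh i.i.d. samples. Given the past, the duration $T'$ of a call therefore satisfies $\mathbb E_j[e^{\beta T'}]\le L_0$. Likewise, a watch yields a given record $\omega$ with conditional probability $P_j(\omega)$.

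Each call is almost surely finite. By (A1) and $g_j(S)>\delta$, the probability of at least $k$ failed watches is at most $L_12^{-k}$. Hence $T<\infty$ almost surely.

If exactly $k$ watches fail, there are at most $k+1$ rounds. Conditioning successively at the start of each call and each watch gives
$$\mathbb E_j\big[e^{\beta T};\ \text{the failed records are exactly }\omega^1,\dots,\omega^k\big]\le\big(L_0^{2n}e^{\beta M}\big)^{k+1}\prod_{l=1}^kP_j(\omega^l).$$
Summing over records with (A1), and then over $k$, we obtain
$$\mathbb E_j[e^{\beta T}]\le L_1L_0^{2n}e^{\beta M}\sum_{k\ge0}\big(2L_0^{2n}e^{-\delta M}\big)^k<\infty.$$
This proves (A2).

*Step 3: one phase.* Let $L$ be a common constant in (A2) for all sets and laws. In a phase of length $a$, run a tour of $\mathcal V$. Stop it when the phase ends, and rest if it finishes early.

If $R_a\subseteq S\ne\mathcal V$, then the calls $\mathrm{Escape}(R)$ with $R\subseteq S$ last at least $a$ slots in total. There are at most $n$ such calls. By (A2) and Markov's inequality, from every start,
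$$\mathbb P_j[R_a\subseteq S]\le L^ne^{-a(g_j(S)-\delta)}. \tag{A3}$$
The bound is trivial when $g_j(S)\le\delta$, and in particular when $S=\mathcal V$.

*Step 4: arbitrary families.* For an integer $l\ge1$, let $\mathcal P_l$ consist of the laws in $\mathcal P$ whose nonzero atoms are all at least $1/l$. Put $g_P^l=\min\{\underline g_P,l\}$. Partition $\mathcal P_l$ according to:

- the support of $P$;
- the integers $\lfloor l\log P(A)\rfloor$, for $A$ in the support;
- the integers $\lfloor l\,g_P^l(S)\rfloor$, for all $S$.

There are finitely many classes. Apply Steps 1–3 to one representative of each, with the functions $g_P^l$ and with $\delta=1/l$.

A law $P$ and its representative $P'$ satisfy $P(A)\le e^{1/l}P'(A)$ for all $A$, and $g_{P'}^l\ge g_P^l-1/l$. A phase depends on only $a$ matrices. So (A3) gives a constant $c_l\ge1$ such that
$$\mathbb P[R_a\subseteq S]\le c_l\,e^{-a(g_P^l(S)-3/l)}\qquad\text{for all }P\in\mathcal P_l.$$

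In phase $a$, use the rule with index $l(a)$, where $l(a)\to\infty$ slowly enough that $\log c_{l(a)}=o(a)$. Every $P\in\mathcal P$ belongs to $\mathcal P_l$ for all large $l$, and $g_P^l\uparrow\underline g_P$. This schedule therefore attains $\underline g_P$ under every $P\in\mathcal P$. ∎
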